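\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\renewcommand{\S}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\title{Integer and non-integer scaling laws for optimal targeting\\ in super-modular games on lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal targeting in super-modular games on $\Z^d$ that have binary actions, finite range, and translation-invariant utilities. We prove that the least number of players that must be controlled in order to convert a box of side $L$ is $L^{\alpha+o(1)}$, and that it is determined up to a constant factor by the half-spaces that are stable under best response. The exponent $\alpha$ is an integer when $d\le2$, and also for coordination games with symmetric weights, for which we give a formula. Our main result is that it is not an integer in general. For $1\le j\le d-2$, the interval $(j,j+1)$ contains infinitely many exponents, whereas $(0,1)$ and $(d-1,d)$ contain none. In particular, for every $\eps>0$ there are $\delta>0$ and an explicit three-dimensional game with $24$ neighbors per player whose optimal sufficient control sets, on all large tori of side $L$, have size between $L^{2-\eps}$ and $L^{2-\delta}$.
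\end{abstract}

\section{Introduction}

How does the number of players that must be targeted to overturn an equilibrium grow with the size of the population? Como, Durand and Fagnani \cite{CDF} call a set of players in a binary super-modular game a \emph{sufficient control set} if forcing them to play $1$ allows everybody else to follow by best responses. They propose the minimum size of such a set as a measure of the resilience of the all-$0$ equilibrium, and they show that computing it is NP-hard. For the majority game, they point out that this size is a constant fraction of the population on complete graphs and a vanishing one on grids, and they identify optimal sets on grids of dimension one and two.

This paper addresses the question on grids of any dimension, for all binary super-modular games that are translation invariant and have finite range. We call them \emph{lattice games}. They include the standard lattice models of local interaction and contagion \cite{Blume,Morris}. We consider two costs: the size $m(L)$ of an optimal sufficient control set on the torus of side $L$, and the least number $g(L)\ge m(L)$ of controlled players that convert a box of side $L$ in $\Z^d$.

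The monotone best response dynamics of lattice games are the monotone cellular automata of Bollob\'as, Smith and Uzzell \cite{BSU}. For \emph{random} seeds these have a general theory, developed in \cite{BSU,BBPS} for $d=2$ and by Balister, Bollob\'as, Morris and Smith \cite{BBMS1,BBMS2,BBMS3} for all $d$. In each dimension there are finitely many universality classes, and they are read off from the stable half-spaces.

For \emph{optimal} seeds, the known orders of growth concern particular rules. If a player switches once $r\le d$ of her nearest neighbors have done so, the cost is of order $L^{r-1}$ \cite{BP}. Sharper estimates and exact values for this and related rules have been obtained by perimeter arguments, linear algebra, and polynomial methods \cite{Flocchini,BBMR,MN,HHQ,PS}. In all these cases the cost grows like an integer power of $L$, and it is natural to expect a general classification into $d+1$ classes.

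Our contribution is threefold.
\begin{itemize}
\item For every lattice game, the stable half-spaces determine both $g$ and $m$ up to constant factors, and $g(L)=L^{\alpha+o(1)}$ for some $\alpha$ (Theorem~\ref{thm:exponent}).
\item The expected classification holds, for both costs, when $d\le 2$ (Proposition~\ref{prop:gaps}). It also holds in every dimension for coordination games with symmetric weights, where we compute $\alpha$ (Theorem~\ref{thm:coordination}).
\item The classification fails in every dimension $d\ge3$. We construct three-dimensional games whose exponents are smaller than $2$ but arbitrarily close to it (Theorem~\ref{thm:main}). We deduce exactly which open unit intervals $(j,j+1)$ contain exponents, and that the fractional parts of the exponents, over all dimensions, are dense in $[0,1]$ (Theorem~\ref{thm:spectrum}). For every common threshold in $(0,1/2)$, the same anomalous growth occurs in coordination games on suitable periodic undirected weighted networks (Proposition~\ref{prop:network}).
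\end{itemize}
To our knowledge, these are the first translation-invariant finite-range rules for which the optimal seed is shown to grow with a non-integer exponent. Optimal seeding thus has infinitely many universality classes already in dimension three. We do not determine the exact values of the non-integer exponents.

The games are obtained by slightly twisting a game with exponent $2$. After the twist, advancing one kind of edge of the converted region can be replaced by advancing another kind over a shorter distance. Such replacements can be nested, which gives a polynomial saving over $L^2$. In the other direction, a small twist still leaves room for very sparse fractal sets of players who keep each other at action $0$, and every translate of such a set must contain a controlled player.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:exponent} proves the general scaling law. Coordination games are treated in Section~\ref{sec:coordination}. Section~\ref{sec:main} contains the main construction and Section~\ref{sec:more} its consequences. Section~\ref{sec:conclusion} lists what remains open.

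We write $x\cdot y$ for the inner product and $\B(x,r)$ for the open Euclidean ball. Points of $\Z^d$ are called sites. A set is $L$-periodic if it is invariant under $L\Z^d$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the game, and $L$ is large.

\section{Problem formulation and basic properties}\label{sec:model}

In a \emph{lattice game} there is one player at each site of $\Z^d$, with action set $\{0,1\}$. Players who play $1$ are called active. The utility that player $x$ gains by switching from $0$ to $1$ is
$$\Delta\big(\{v\in\mathcal N:\ x+v\text{ is active}\}\big).$$
Here $\mathcal N\subset\Z^d\setminus\{0\}$ is finite, $\Delta$ is non-decreasing with respect to inclusion, and $\Delta(\emptyset)<0\le\Delta(\mathcal N)$. Monotonicity of $\Delta$ is the super-modularity of the game.

Only the sign of $\Delta$ matters. We therefore describe the game by a finite non-empty family $\U$ of finite non-empty subsets of $\Z^d\setminus\{0\}$, called \emph{rules}: action $1$ is a best response for $x$ if and only if $x+X$ is entirely active for some $X\in\U$. Every such family comes from a game, as one sees by letting $\Delta$ take the values $\pm1$. The \emph{range} $R$ is the largest norm of a vector in a rule.

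A set $A\subseteq\Z^d$ is \emph{closed} if $x+X\subseteq A$ with $X\in\U$ implies $x\in A$. The closure $[\S]$ is the smallest closed superset of $\S$, and we say that $\S$ \emph{generates} every subset of $[\S]$. Each site of $[\S]$ is reached from a finite part of $\S$ by finitely many best responses. We identify subsets of the torus $(\Z/L\Z)^d$ with $L$-periodic sets. By \cite[Lemma 1]{CDF}, such a set is a sufficient control set for the finite game on the torus if and only if its closure is $\Z^d$.

\begin{definition}
We denote by $m(L)$ the minimum size of a sufficient control set on the torus of side $L$, and by $g(L)$ the minimum size of a subset of $\Z^d$ that generates the box $\{0,\dots,L-1\}^d$.
\end{definition}

Clearly $1\le m(L)\le g(L)$, the function $g$ is non-decreasing, and $g(kL)\le k^dg(L)$.

A non-empty set $F\subseteq\Z^d$ is \emph{blocking} if its complement is closed, that is, if $x+X$ meets $F$ for all $x\in F$ and $X\in\U$. This is the analogue of a cohesive set \cite{Morris}. Unions and translates of blocking sets are blocking.

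\begin{lemma}\label{lem:blocking}
If there is an $L$-periodic blocking set of density $\rho$, then $m(L)\ge1/\rho$.
\end{lemma}
\begin{proof}
A sufficient control set meets every translate of the blocking set, and a given site belongs to a uniformly random translate with probability $\rho$.
\end{proof}

The next notion is taken from \cite{BSU}.

\begin{definition}[Stable cone]
The \emph{stable cone} of a lattice game is
$$\Sigma=\Sigma(\U)=\{u\in\R^d:\ \text{every }X\in\U\text{ contains some }v\text{ with }u\cdot v\ge0\}.$$
\end{definition}

Thus $u\in\Sigma$ if and only if the half-spaces $\{x\in\Z^d:u\cdot x<b\}$ are closed. The stable cone is a finite union of rational polyhedral cones, one for each choice of a vector from every rule.

\begin{lemma}\label{lem:hoffman}
For every $b>0$ there is $C$ with the following property. If $u\in\R^d$ is at distance more than $C$ from $\Sigma$, then some rule $X$ satisfies $u\cdot v\le-b$ for all $v\in X$.
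\end{lemma}
\begin{proof}
Suppose that every rule $X$ contains some $v_X$ with $u\cdot v_X>-b$. Hoffman's bound \cite{Hoffman} states that the distance from a point to the solution set of a fixed feasible system of linear inequalities is at most a constant times the largest violation. Hence $u$ is within distance $O(b)$ of the cone $\{y:y\cdot v_X\ge0\ \forall X\}\subseteq\Sigma$. There are only finitely many choices of the vectors $v_X$.
\end{proof}

\section{The control exponent}\label{sec:exponent}

In this section we show that the cost of control depends only on the stable cone, and that $g$ obeys a power law. Primes refer to a second game $\U'$ on the same lattice.

\begin{theorem}\label{thm:exponent}
\begin{enumerate}
\item[(i)] If $\Sigma(\U)\subseteq\Sigma(\U')$, then $g(L)\le Cg'(L)$ and $m(L)\le Cm'(L)$.
\item[(ii)] For every lattice game, the \emph{control exponent}
$$\alpha(\U)=\lim_{L\to\infty}\frac{\log g(L)}{\log L}$$
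exists, and $g(L)\ge cL^{\alpha(\U)}$.
\end{enumerate}
\end{theorem}

The proof rests on the fact that $\U$ can imitate $\U'$ at any scale, once sites are replaced by copies of a suitable polytope. Polytopes adapted to the rules are also used to grow droplets in \cite{BSU,BBMS2}.

\begin{lemma}\label{lem:simulation}
Let $\Sigma(\U)\subseteq\Sigma(\U')$. There is a polytope $K\supseteq[-1,1]^d$ such that, with $K_\ell=\ell K\cap\Z^d$,
$$\ell\,[\S]'+K_\ell\subseteq[\ell\S+K_\ell]\qquad\text{for all }\S\subseteq\Z^d\text{ and all integers }\ell\ge1 .$$
\end{lemma}
\begin{proof}
Let $V$ consist of the standard basis vectors and of all vectors in the rules of the two games. For a large constant $T$, put
$$K=\Big\{\sum\nolimits_{v\in V}t_vv:\ |t_v|\le T\Big\}.$$
By translation invariance, it suffices to show that $\ell Y+K_\ell$ generates $K_\ell$ under $\U$, for every $Y\in\U'$.

For $x\in K_\ell$, let $\phi(x)$ be the minimum of $\sum_vt_v^2$ over the real representations $x=\sum_vt_vv$ with $|t_v|\le T\ell$. This convex problem has linear constraints, so Lagrange multipliers exist. Hence there is $u\in\R^d$ such that each optimal $t_v$ is the point of $[-T\ell,T\ell]$ nearest to $u\cdot v$.

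Suppose that $x\notin\ell Y+K_\ell$. For every $y\in Y$ we then have $t_y-\ell<-T\ell$, and so $u\cdot y<-(T-1)$. Every $u'\in\Sigma(\U')$ has $u'\cdot y\ge0$ for some $y\in Y$. The distance from $u$ to $\Sigma(\U')$, and hence to $\Sigma(\U)$, is therefore at least $(T-1)/\max_{v\in V}|v|$.

If $T$ is large, Lemma~\ref{lem:hoffman} gives a rule $X\in\U$ with $u\cdot v\le-1$, and thus $t_v\le-1$, for all $v\in X$. Increasing $t_v$ by one shows that $x+v\in K_\ell$ and $\phi(x+v)<\phi(x)$. The sites of the finite set $K_\ell$ can therefore be activated in order of increasing $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Part (i) follows from Lemma~\ref{lem:simulation} with $\ell=1$. For (ii), take $\U'=\U$. Since $K_\ell$ is covered by $O(1)$ boxes of side $\ell$, the lemma gives $g(\ell L)\le C_0g(\ell)g(L)$ for some $C_0\ge1$. Thus $h=C_0g$ is non-decreasing and sub-multiplicative, so that $h(L)\le h(L_0)^{\lceil\log L/\log L_0\rceil}$ for all $L,L_0\ge2$. It follows that $\log h(L)/\log L$ converges to its infimum over $L\ge2$.
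\end{proof}

The two ends of the range of exponents are rigid. The lower bound in part (ii) below adapts the merging argument of \cite{AL,BSU}.

\begin{proposition}\label{prop:gaps}
\begin{enumerate}
\item[(i)] If $\Sigma=\R^d$, then $m(L)\ge cL^d$. Otherwise $g(L)=O(L^{d-1})$.
\item[(ii)] If $\Sigma\setminus\{0\}$ lies in an open half-space bounded by a hyperplane through $0$, then $g(L)=O(1)$. Otherwise $m(L)\ge cL$.
\end{enumerate}
In particular, if $d\le2$, then $\alpha$ is an integer and both $m(L)$ and $g(L)$ are $\Theta(L^\alpha)$.
\end{proposition}
\begin{proof}
(i) In the game with the single rule $\{e_1,-e_1\}$, the set $\{0,e_1\}+L\Z^d$ is blocking. The first claim thus follows from Lemma~\ref{lem:blocking} and Theorem~\ref{thm:exponent}(i). If $u\notin\Sigma$, some rule lies in $\{v:u\cdot v<0\}$. The sites outside a box and within distance $R$ of it then activate the box in order of increasing $u\cdot x$.

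(ii) In the first case, there are linearly independent $y_1,\dots,y_d\in\Z^d$ with $\Sigma\subseteq\{u:u\cdot y_i\ge0\ \forall i\}$. This last set is the stable cone of the game with rules $\{y_1\},\dots,\{y_d\}$. In that game a finite set generates all sites in the cone spanned by the $-y_i$, and this cone contains arbitrarily large boxes. Theorem~\ref{thm:exponent}(i) gives $g(L)=O(1)$.

In the second case, Gordan's alternative, applied to integer generators of the cones that form $\Sigma$, gives non-zero $u_1,\dots,u_k\in\Sigma\cap\Z^d$ with sum $0$. For a finite non-empty set $A$ of sites put
$$h_i(A)=\max_{x\in A}u_i\cdot x,\qquad p(A)=\sum_ih_i(A),\qquad H(A)=\{x\in\Z^d:u_i\cdot x\le h_i(A)\ \forall i\}.$$
The set $H(A)$ is closed, and $p$ vanishes on singletons. If some $x\in H(A)$ is within distance $2R$ of $H(A')$, then $\min\{h_i(A),h_i(A')\}\ge u_i\cdot x-2R|u_i|$. Summing over $i$ gives
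\begin{equation}\label{eq:merge}
p(A\cup A')\le p(A)+p(A')+C .
\end{equation}

Take $N$ sites that represent a sufficient control set, and split them into singletons. Whenever two different parts $A,A'$ and some $z\in\Z^d$ are such that $H(A)$ and $H(A'+Lz)$ are within distance $2R$, replace the two parts by $A\cup(A'+Lz)$. At the end, every part has $p(A)\le C(N-1)$.

Suppose that $CN<L$. If $H(A)$ and $H(A+Lz)$ are within distance $2R$, then \eqref{eq:merge} gives $L\sum_i\max\{u_i\cdot z,0\}\le p(A)+C<L$. Hence all $u_i\cdot z$ vanish, and the two sets coincide. The distinct sets $H(A+Lz)$ are therefore proper closed subsets of $\Z^d$ at mutual distances greater than $2R$. Their union is a proper closed set that contains the control set, a contradiction.
\end{proof}

\section{Optimal targeting in lattice coordination games}\label{sec:coordination}

We start with a general upper bound: it is enough to control the players who sit near the stable cone itself.

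\begin{lemma}\label{lem:dimension}
Every lattice game satisfies $g(L)=O(L^{\dim\Sigma})$.
\end{lemma}
\begin{proof}
Take $C$ from Lemma~\ref{lem:hoffman} with $b=R^2$, and control the sites of $\B(0,\sqrt d\,L)$ within distance $C$ of $\Sigma$. Every other site $x$ of the ball has a rule $X$ with $|x+v|^2\le|x|^2-R^2$ for all $v\in X$. So the ball is activated in order of increasing norm.
\end{proof}

Consider now finitely supported weights $W(v)=W(-v)\ge0$ on $\Z^d\setminus\{0\}$, with sum $1$, and a threshold $\theta\in(0,1]$. In the associated coordination game, action $1$ is a best response for $x$ when the vectors $v$ with $x+v$ active have total weight at least $\theta$. For a linear subspace $E\subseteq\R^d$, let $W(E)$ be the total weight of the sites in $E$.

\begin{theorem}\label{thm:coordination}
Let $k$ be the least dimension of a linear subspace $E$ with $W(E)>1-2\theta$. Then $m(L)$ and $g(L)$ are both $\Theta(L^{d-k})$.
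\end{theorem}
\begin{proof}
By symmetry, $\{v:u\cdot v<0\}$ has weight $(1-W(u^\perp))/2$. Hence $u\in\Sigma$ if and only if $W(u^\perp)>1-2\theta$. So $\Sigma$ is the union of the spaces $E^\perp$, over the finitely many $E$ that are spanned by vectors in the support of $W$ and have $W(E)>1-2\theta$. Its dimension is $d-k$, and Lemma~\ref{lem:dimension} gives the upper bound.

For the lower bound, take such an $E$ of dimension $k$. Let $F$ be the set of sites in $E+\{\sum_vt_vv:|t_v|\le1\}$, where the sum runs over the support of $W$. For $x\in F$ and $v$ in the support, at least one of $x\pm v$ lies in $F$, and both do if $v\in E$. The neighbors of $x$ outside $F$ thus have weight at most $(1-W(E))/2<\theta$, and $F$ is blocking. Since $F$ is a finite union of cosets of $E\cap\Z^d$, the set $F+L\Z^d$ has density $O(L^{k-d})$. We conclude by Lemma~\ref{lem:blocking}.
\end{proof}

\begin{example}
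For $\theta=1/2$ the exponent is $d-1$, whatever the weights. If each player of $\Z^3$ needs $r$ of her $26$ surrounding players, the exponent is $0$ for $r\le9$, $1$ for $10\le r\le12$, $2$ for $r=13$, and $3$ for $r\ge14$.
\end{example}

\begin{remark}
For the majority game on the grid $\{0,\dots,L-1\}^d$ with free boundary, considered in \cite[Example 1]{CDF}, the optimal size lies between $(L-2)^{d-1}$ and $L^{d-1}$. The upper bound holds because $L^{d-1}$ seeds suffice even when every node needs $d$ active neighbors \cite{PS}. For the lower bound, each uncontrolled node $i$ needs $\lceil\deg(i)/2\rceil\le d$ links to earlier nodes. Summing over $i$ shows that $d|\S|$ is at least half the number of nodes of odd degree, hence at least $d(L-2)^{d-1}$. The single diagonal layer proposed in that example has about $L^{d-1}/(d-1)!$ nodes, so it is not sufficient when $d\ge3$ and $L$ is large.
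\end{remark}

\section{Games with a non-integer exponent}\label{sec:main}

Fix a rational number $a>1$. Let $G$ be the group generated by the sign changes and the cyclic shifts of the three coordinates, and let $D$ be the orbit
$$D=\{(0,\pm1,\pm a),\ (\pm a,0,\pm1),\ (\pm1,\pm a,0)\}.$$
The linear forms $(1,1,1)$ and $(a-1,0,a)$ attain their maxima over $D$ exactly on
$$\{(0,1,a),(a,0,1),(1,a,0)\}\qquad\text{and}\qquad\{(0,1,a),(0,-1,a),(a,0,1)\}.$$
These triangles have $8$ and $12$ images under $G$. A three-dimensional polytope with $12$ vertices has at most $20$ facets, so these are all the facets of the convex hull of $D$. Every vertex lies on five of them.

The facets of the second kind come in six pairs. The cones over the two facets of a pair form one convex cone, an image of the cone spanned by $(0,\pm1,a)$ and $(\pm a,0,1)$. In this way $\R^3$ is divided into $14$ convex cones, which we call \emph{cells}: eight triangular and six quadrangular ones. The elements of $D$ in a cell are its \emph{vertices}. A pair $\{w,u\}\subset D$ that spans a two-dimensional face of a cell is an \emph{arc}. There are $24$ arcs, and $G$ acts transitively on them. The other six edges of the convex hull are \emph{diagonals} of the quadrangular cells. Let $\Sigma_a$ be the union of the boundaries of the cells.

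Let $\U_a$ have one rule for each cell, consisting of the outer normals to its faces. Explicitly, up to a common factor that clears denominators, the rules are the images under $G$ of
$$\{(-1,-a^2,a),\ (a,-1,-a^2),\ (-a^2,a,-1)\}\qquad\text{and}\qquad\{(\pm1,\pm a^2,-a)\}.$$
Each player has $24$ neighbors. A vector $p$ satisfies $p\cdot v<0$ for all $v$ in the rule of a cell exactly when it is interior to that cell. Hence $\Sigma(\U_a)=\Sigma_a$.

\begin{theorem}\label{thm:main}
Consider any lattice game on $\Z^3$ with stable cone $\Sigma_a$, for instance $\U_a$.
\begin{enumerate}
\item[(i)] For every rational $a>1$, its control exponent is smaller than $2$.
\item[(ii)] If $a=1+1/n$ and the integer $n$ is large enough, then $m(L)\ge cL^{2-\eps_n}$, where $\eps_n\le C_1\log\log n/\log n$ for an absolute constant $C_1$.
\end{enumerate}
Hence, for $a=1+1/n$ and $n$ large, the exponent is not an integer, and for some $\delta_n>0$,
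$$cL^{2-\eps_n}\le m(L)\le g(L)\le CL^{2-\delta_n}.$$
\end{theorem}

We prove the two parts in the next two subsections. Both use the configuration around a single vertex. The vectors joined by an arc to $w=(0,1,a)$ are, in cyclic order,
\begin{equation}\label{eq:star}
u_1=(a,0,1),\qquad u_2=(1,a,0),\qquad u_3=(-1,a,0),\qquad u_4=(-a,0,1).
\end{equation}

\begin{remark}
For $a=1$, the set $D$ is the vertex set of a cuboctahedron and $\Sigma_a$ is a union of four planes. Increasing $a$ is, up to scale, Fuller's jitterbug motion. For $a>1$ the cells form a non-regular subdivision in the sense of \cite{DRS}, that is, they are not the normal cones of a polytope. Indeed, averaging its support function over $G$ would give a function that is linear on each cell and equal to a positive constant on $D$. This contradicts the identity $(0,1,a)+(0,-1,a)=a(u_1+u_4)$.
\end{remark}

\subsection{A control strategy of sub-quadratic cost}

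By Theorem~\ref{thm:exponent}(i) we may work with $\U_a$. Constants in $O_s(\cdot)$ may depend on a parameter $s$ as well as on $a$. We repeatedly use the fact that adding a vector from the rule of a cell does not increase $z\cdot x$, for any vertex $z$ of that cell.

Let $\{w,u\}$ be an arc, let $C^+$ and $C^-$ be the two cells that contain it, and let $z^\pm$ be a vertex of $C^\pm$ other than $w,u$. Let $e$ be the unit vector orthogonal to $w$ and $u$ with $e\cdot z^+>0>e\cdot z^-$. Put
\begin{align*}
Q&=\{x\in\Z^3:\ w\cdot x<b,\ \ u\cdot x<b',\ \ z^+\cdot x<b^+,\ \ z^-\cdot x<b^-\},\\
B&=\{x\in Q:\ w\cdot x\ge b-s,\ \ u\cdot x\ge b'-s'\}.
\end{align*}
We call $B$ a \emph{bar} and $Q\setminus B$ its \emph{support}. The \emph{length} of the bar is that of the segment cut from the line $\{w\cdot x=b,\ u\cdot x=b'\}$ by the two end constraints $z^\pm\cdot x<b^\pm$. The bar is \emph{infinite} if $b^+=b^-=+\infty$.

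Our first observation is that a supported bar fills up from any one cross-section.

\begin{lemma}\label{lem:propagation}
Let $\Pi$ be a plane not parallel to $e$, and call positive the side to which $e$ points. Among the sites within distance $R$ of $B$, suppose that those on the positive side satisfy $z^-\cdot x<b^-$ and those on the negative side satisfy $z^+\cdot x<b^+$. Then $B$ is generated by its sites within distance $R$ of $\Pi$, together with the sites of the support within distance $R$ of $B$.
\end{lemma}
\begin{proof}
Let $x\in B$ be on the positive side, at distance more than $R$ from $\Pi$, and let $v$ be in the rule of $C^+$. Then $x+v$ is on the positive side and satisfies all four constraints of $Q$. So it lies in the support or in the positive part of $B$. Fix $p$ in the interior of $C^+$. Then $p\cdot(x+v)<p\cdot x$. Since $p\cdot e>0$, the sublevel sets of $p$ in the positive part of $B$ are finite. This part is therefore activated in order of increasing $p\cdot x$. The negative part is treated in the same way, using $C^-$.
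\end{proof}

Fix a positive integer $N$ such that, for every arc $\{w,u\}$, the image of $\Z^3$ under $x\mapsto(w\cdot x,u\cdot x)$ contains $N\Z^2$. From now on $s$ is a positive multiple of $N$. An \emph{$s$-bar} is a bar with $s'=s$ and $b,b'\in N\Z$. All infinite $s$-bars are equivalent under $G$ and lattice translations. Let $\gamma(s)$ be the least number of sites that, together with the support, generate an infinite $s$-bar. It is finite by Lemma~\ref{lem:propagation}.

\begin{lemma}\label{lem:finitebar}
There is $\lambda=\lambda(s)\ge R$ such that every finite $s$-bar of length at least $\lambda$ is generated by $\gamma(s)$ sites, together with the sites of its support within distance $\lambda$ of it.
\end{lemma}
\begin{proof}
In the corresponding infinite bar, fix a plane $\Pi$ orthogonal to $e$. The finitely many sites of the bar within distance $R$ of $\Pi$ are generated by $\gamma(s)$ sites and a finite part of the support. The direction $e$ is rational, so a lattice translation along $e$ brings this configuration within distance $O_s(1)$ of the middle of the finite bar. If that bar is long enough, the configuration satisfies both end constraints, and Lemma~\ref{lem:propagation} applies.
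\end{proof}

The next lemma is where the twist is used. Controlling a whole cross-section gives $\gamma(s)=O(s^2)$, and we show that the constant can be made arbitrarily small.

\begin{lemma}\label{lem:gain}
We have $\inf_s\gamma(s)/s^2=0$.
\end{lemma}
\begin{proof}
Let $\rho=(1+a)/(1+a^2)<1$. We prove that, for multiples $t$ of $s$,
\begin{equation}\label{eq:gain}
\gamma(t)\le\rho\,(t/s)^2\gamma(s)+O_s(t).
\end{equation}
Letting $t\to\infty$ then shows that the infimum is at most $\rho$ times itself.

Take $w,u_1,\dots,u_4$ as in \eqref{eq:star}. The vector $f=(1,-a,1)$ satisfies
\begin{equation}\label{eq:f}
w\cdot f=0,\qquad u_1\cdot f=1+a,\qquad u_3\cdot f=-(1+a^2),\qquad u_2\cdot f<0,\qquad u_4\cdot f<0 .
\end{equation}
The planar cone $\Gamma=\{x\in w^\perp:u_2\cdot x\le0,\ u_4\cdot x\le0\}$ is spanned by $(1/a,-a,1)$ and $(a^2,-a,1)$. On both of these vectors $u_1$ is positive and $u_3$ is negative.

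Consider the infinite bar $\{0\le w\cdot x<t,\ 0\le u_3\cdot x<t\}$, with its support active. We activate successively its layers
$$B_h=\{x\in\Z^3:\ h\le w\cdot x<h+s,\ \ 0\le u_3\cdot x<t\},\qquad h=0,s,\dots,t-s.$$
When we reach the infinite bar $B_h$, its support is active. In particular, so are all sites with $w\cdot x<h$ and $u_3\cdot x<t$.

We grow a triangle across the layer, starting from its far side. Choose $y\in\R^3$ with $w\cdot y=h$ and $u_3\cdot y=t-\kappa$, and put
$$T(b)=\{x\in\Z^3:\ h\le w\cdot x<h+s,\ \ u_2\cdot(x-y)<0,\ \ u_4\cdot(x-y)<0,\ \ u_1\cdot x<b\}.$$
These sets lie within distance $O(s)$ of $y+\Gamma$. We can thus fix $\kappa=O_s(1)$ so that every site within distance $\lambda$ of them has $u_3\cdot x<t$.

For $b\in s\Z$, the set $T(b+s)\setminus T(b)$ is an $s$-bar for the arc $\{w,u_1\}$, with ends cut by $u_2$ and $u_4$. Its length is at least $\lambda$ for all $b\ge b_0$, where $b_0\in s\Z$ and $b_0=u_1\cdot y+O_s(1)$. A site of its support within distance $\lambda$ either belongs to $T(b)$, or has $w\cdot x<h$ and is already active. We control the $O_s(1)$ sites of $T(b_0)$ and apply Lemma~\ref{lem:finitebar} repeatedly. Each increase of $b$ by $s$ costs $\gamma(s)$.

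Let $\Pi$ be the plane through $y$ spanned by $w$ and $f$. It is not parallel to the direction of $B_h$, because $u_3\cdot f\ne0$. A site $x\in B_h$ within distance $R$ of $\Pi$ has the form $x=y+\tau f+O_s(1)$. By \eqref{eq:f}, the inequalities $0\le u_3\cdot x<t$ give
$$-O_s(1)\le\tau\le\frac{t}{1+a^2}+O_s(1),\qquad\text{and hence}\qquad u_1\cdot(x-y)\le\rho t+O_s(1).$$
Again by \eqref{eq:f}, all but $O_s(1)$ of these sites satisfy $u_2\cdot(x-y)<0$ and $u_4\cdot(x-y)<0$. So after $\rho t/s+O_s(1)$ steps the triangle contains all but $O_s(1)$ of them, and we control the remaining ones. Lemma~\ref{lem:propagation} now activates $B_h$. The layer has cost at most $\rho(t/s)\gamma(s)+O_s(1)$, and summing over the $t/s$ layers gives \eqref{eq:gain}.
\end{proof}

It remains to assemble a large solid out of bars.

\begin{lemma}\label{lem:assemble}
We have $g(L)\le C\,L^2\gamma(s)/s^2+O_s(L)$, where $C$ does not depend on $s$.
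\end{lemma}
\begin{proof}
The polytope $P=\{x\in\R^3:w\cdot x\le1\ \forall w\in D\}$ is polar to the convex hull of $D$. It is therefore simple, with twelve pentagonal facets $P_w$. Each of its edges corresponds to an arc or a diagonal $\{w,u\}$, and has its ends cut by two further vectors $z^\pm\in D$. For an arc, these are as in the definition of a bar. For a diagonal, $w,u,z^+,z^-$ are the four vertices of one cell. In that case, with $Q$ and $B$ defined by the same formulas, the rule $X$ of this cell satisfies $B+X\subseteq Q$. The finite set $B$ is then generated at no cost by the sites of $Q\setminus B$ within distance $R$ of it.

Let $H\in s\Z$ be large in terms of $s$, let $h\in\{H,H+s\}^D$, and suppose that
$$P(h)=\{x\in\Z^3:w\cdot x<h_w\ \forall w\in D\}$$
is active. We claim that one coordinate $h_w$ can be raised from $H$ to $H+s$ at cost $O(H/s)\gamma(s)+O_s(1)$. Starting from a set of size $O_s(1)$ and making $O(L/s)$ such moves proves the lemma.

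Let $u$ range over the five vectors whose facets are adjacent to $P_w$, and put
$$T(b)=\{x\in\Z^3:\ H\le w\cdot x<H+s,\ \ u\cdot x<b_u\text{ for these five }u\}.$$
It suffices to activate $T(b)$ for $b_u=h_u$. Fix $y$ in the relative interior of $P_w$. The pentagon $(H-\tau)y+\tau P_w$ has offsets $(H-\tau)\,u\cdot y+\tau$, which increase with $\tau$ and equal $H$ at $\tau=H$. Round them down to multiples of $s$, let $\tau$ run from a large constant $\tau_0(s)$ to $H$, and finally raise each offset to $h_u$. This gives a sequence of $O(H/s)$ steps, each of which raises one $b_u$ by $s$. We control the initial set $T(b)$, which has $O_s(1)$ sites.

At every step, the cross-sections of $T(b)$ are within $O(s)$ of the pentagon $(H-\tau)y+\tau P_w$, for some $\tau\in[\tau_0,H]$. Each side thus has length at least $c\tau$. It is also at distance at least $c\tau$ from the planes that define the two non-adjacent sides, and from the six bounding planes of $P(h)$ whose facets do not meet $P_w$. If $\tau_0$ is large, the set added in the step is therefore an $s$-bar of length at least $\lambda$, or its analogue for a diagonal. Moreover, the sites of its support within distance $\lambda$ satisfy the eight constraints just mentioned. Such a site lies in $P(h)$ if $w\cdot x<H$, and in the current $T(b)$ otherwise. By Lemma~\ref{lem:finitebar}, the step costs at most $\gamma(s)$.
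\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Lemmas~\ref{lem:gain} and~\ref{lem:assemble} give $g(L)=o(L^2)$. Since $g(L)\ge cL^\alpha$ by Theorem~\ref{thm:exponent}(ii), we have $\alpha<2$.
\end{proof}

\subsection{A sparse blocking set}

Now let $a=1+1/n$. We construct a blocking set by perforating space at smaller and smaller scales, while preserving the following property.

\begin{definition}
An \emph{$r$-wedge} is a set $\{x\in\R^3:w\cdot x>b,\ u\cdot x>b'\}$, where $\{w,u\}$ is an arc and $b,b'\in r\Z$. A set $F\subseteq\R^3$ is \emph{$r$-firm} if every $x\in F$ belongs to an $r$-wedge $\W$ with $\W\cap\B(x,r)\subseteq F$.
\end{definition}

One or both constraints of the wedge may hold on the whole ball. In particular, $\R^3$ is $r$-firm.

In the next lemma and its proof, all constants are independent of $n$. Notice that the vectors of $D$ have norms between $1$ and $3$, that the angles between non-parallel ones are bounded away from $0$ and $\pi$, and that $\det(w,u_1,u_2)=1+a^3$ in \eqref{eq:star}.

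\begin{lemma}\label{lem:perforation}
There are absolute constants $c_2,C_2>0$ with the following property. If $M$ is a power of two and $256\le M\le c_2n$, there is a set $\Lambda\subseteq\R^3$, invariant under $nM\Z^3$ and containing $\B(0,1)\setminus\{0\}$, such that:
\begin{enumerate}
\item[(i)] the part of $\Lambda$ in any ball of radius $M$ is covered by $C_2M\log M$ unit balls;
\item[(ii)] if $F$ is $M$-firm, then $F\cap\Lambda$ is $1$-firm.
\end{enumerate}
\end{lemma}
\begin{proof}
For $w\in D$ and $b\in M\Z$, consider the slab $Z=\{x:b<w\cdot x<b+20\}$, with base plane $\{w\cdot x=b\}$. Distinct parallel slabs are disjoint. A point of $Z$ is \emph{protected} if it is within distance $25$ of the base plane of a slab not parallel to $Z$. We cut holes in each slab $Z$, away from its protected points, so as to leave a $1$-firm set $Z'$. We then take $\Lambda$ to be the union of the sets $Z'$.

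\smallskip\noindent\emph{The holes.} By symmetry, let $w,u_1,\dots,u_4$ be as in \eqref{eq:star}, with indices modulo $4$. For every $j$, the consecutive pairs in the sequence
\begin{equation}\label{eq:path}
w,\quad u_j,\quad -u_{j+2},\quad -w
\end{equation}
are arcs, and $|u_j+u_{j+2}-w|=\sqrt3/n$. We use the coordinates $\zeta=w\cdot x-b$, $\xi_1=u_1\cdot x$ and $\xi_2=u_2\cdot x$.

For a dyadic square $I=[\beta_1,\beta_1+q]\times[\beta_2,\beta_2+q]$ with $256\le q\le M$, let $Z_I$ be the prism formed by the points of $Z$ with $(\xi_1,\xi_2)\in I$. Call $I$ \emph{bad} if $Z_I$ contains a protected point. Select the maximal squares among those that are not bad. They have disjoint interiors.

Fix a selected square $I$. For $j=1,2$, put $\xi_j'=-u_{j+2}\cdot x+k_j$, where the integer $k_j$ is chosen so that $\xi_j'-\xi_j+\zeta-10\in[0,1)$ at the center of $Z_I$. This affine function has a gradient of norm $\sqrt3/n$, and $Z_I$ has diameter $O(M)$. Hence, if $c_2$ is small,
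\begin{equation}\label{eq:error}
|\xi_j'-\xi_j+\zeta-10|\le2\qquad\text{on }Z_I .
\end{equation}
Define four \emph{rims}
$$\{x\in Z:\ \xi_j,\xi_j'>\beta_j+q-40\},\qquad\{x\in Z:\ \xi_j,\xi_j'<\beta_j+40\},\qquad j=1,2.$$
The \emph{hole} of $I$ is the set of points of $Z_I$ that lie in none of these rims, and $Z'$ is $Z$ with all holes removed. By \eqref{eq:error}, $|\xi_j'-\xi_j|\le12$ on $Z_I$. So the points of the hole have $(\xi_1,\xi_2)$ at distance at least $28$ from $\partial I$, while the other points of $Z_I$ have it within distance $40$ of $\partial I$.

A translation in $nM\Z^3$ changes every form in $D$ by a multiple of $M$, and so it preserves $\Lambda$. Every non-zero point of $\B(0,1)$ is a protected point of some slab with $b=0$, and so it lies in $\Lambda$.

\smallskip\noindent\emph{Each $Z'$ is $1$-firm.} Let $x\in Z'$. If $\B(x,1)$ meets no hole, the claim is clear, since at most one face of $Z$ meets this ball. If it meets the hole of $I$, then $Z\cap\B(x,1)\subseteq Z_I$. In that case $x$ lies in a rim of $I$, and the intersection of this rim with $\B(x,1)$ is contained in $Z'$.

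The rim is defined by four strict inequalities with integer offsets, whose normals form a sequence \eqref{eq:path}. Let $\sigma_0,\dots,\sigma_3>0$ be their slacks at $x$, in that order. For each of the four rims we have $\sigma_0=\zeta$ and $\sigma_3=20-\zeta$, and \eqref{eq:error} reads $|\sigma_2-\sigma_1+\zeta-10|\le2$. Therefore
$$\sigma_0+\sigma_2\ge\sigma_1+8,\qquad\sigma_1+\sigma_3\ge\sigma_2+8,\qquad\sigma_0+\sigma_3=20 .$$
So at most two slacks are smaller than $4$, and if there are two, they are consecutive. The other inequalities hold on all of $\B(x,1)$. Inside this ball, the rim thus coincides with a $1$-wedge.

\smallskip\noindent\emph{Proof of (i).} A ball of radius $M$ meets $O(1)$ slabs. Consider the part of one of them within distance $O(M)$ of the ball. The coordinates $(\xi_1,\xi_2)$ of its protected points lie within distance $O(1)$ of $O(1)$ lines, so there are $O(M/q)$ bad squares of side $q$. A selected square either has side $M$ or has a bad parent. Hence there are also $O(M/q)$ selected squares of side $q$. What remains of each of their prisms is covered by $O(q)$ unit balls. The points of the slab outside the selected prisms lie over the $O(M)$ bad squares of side $256$. Summing over dyadic $q$ gives $O(M\log M)$ balls.

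\smallskip\noindent\emph{Proof of (ii).} Let $x\in F\cap Z'$, and let $\W$ be an $M$-wedge containing $x$ with $\W\cap\B(x,M)\subseteq F$. If neither bounding plane of $\W$ meets $\B(x,1)$, then $\B(x,1)\subseteq F$, and we use the firmness of $Z'$.

Otherwise, let $Z_1$ be the slab based on a bounding plane that meets $\B(x,1)$, on the side of $\W$. Then $\W\cap\B(x,1)\subseteq Z_1$. Suppose first that $x$ is within distance $20$ of a base plane not parallel to $Z_1$. All points of $\W\cap\B(x,1)$ are then protected points of $Z_1$, and so they lie in $F\cap\Lambda$. Since $\W$ is also a $1$-wedge, we are done.

In the remaining case, the other bounding plane of $\W$ misses $\B(x,1)$, and so $Z_1\cap\B(x,1)\subseteq F$. Moreover, $x$ is within distance $20$ of the base plane of $Z$, so $Z$ is parallel to $Z_1$. Both contain $x$, hence $Z=Z_1$. We conclude again by the firmness of $Z'$.
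\end{proof}

To pass from firm sets to blocking sets, we enlarge the rules. The interior of a cell is disjoint from the cone spanned by any arc $\{w,u\}$. By separation and rationality, there is a non-zero $v\in\Z^3$ that is non-positive on the cell and has $w\cdot v\ge0$ and $u\cdot v\ge0$. Add one such vector to the rule of each cell for each arc, and call the resulting game $\U_a^+$. The added vectors are negative on the interior of their cell, so $\Sigma(\U_a^+)=\Sigma_a$. By construction, if $x$ lies in a wedge, then $x+X$ meets this wedge for every $X\in\U_a^+$.

\begin{lemma}\label{lem:sparse}
For $n$ large and all $L\ge L_0(n)$, the game $\U_a^+$ has an $L$-periodic blocking set of density at most $C(n)L^{-2+\eps_n}$, with $\eps_n$ as in Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
Let $M$ be the largest power of two not exceeding $c_2n$, and take $\Lambda$ from Lemma~\ref{lem:perforation}. Put
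$$r_j=\frac{L}{nM^j},\qquad F_0=\R^3,\qquad F_j=F_{j-1}\cap r_j\Lambda .$$
Each $F_j$ is $L$-periodic, and contains a punctured neighborhood of the origin. By induction and scaling, $F_j$ is $r_j$-firm, and $F_j\cap[0,L)^3$ is covered by $O(n^3)(C_2M\log M)^j$ balls of radius $r_j$.

Fix $R'=R'(n)$ larger than the range of $\U_a^+$, and so large that $\W\cap\B(x,R')$ contains a site whenever $x$ lies in a wedge $\W$. Let $k$ be the largest index with $r_k\ge R'$. By firmness, $F_k\cap\Z^3$ is non-empty and blocking. Since $r_k<MR'$ and $M^k\le L$, it has at most
$$C(n)\,(C_2M\log M)^k\le C(n)\,L^{1+\eps_n},\qquad\eps_n=\frac{\log(C_2\log M)}{\log M},$$
sites per period.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Lemmas~\ref{lem:blocking} and~\ref{lem:sparse} prove the bound for $\U_a^+$. Theorem~\ref{thm:exponent}(i) transfers it to every game with the same stable cone.
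\end{proof}

\section{Higher dimensions and periodic networks}\label{sec:more}

We first use products of games to describe the set of exponents in higher dimensions.

\begin{theorem}\label{thm:spectrum}
Let $\mathcal E_d$ be the set of control exponents of lattice games on $\Z^d$.
\begin{enumerate}
\item[(i)] For an integer $j$, the set $\mathcal E_d\cap(j,j+1)$ is infinite if $1\le j\le d-2$, and empty otherwise.
\item[(ii)] The fractional parts of the elements of $\bigcup_d\mathcal E_d$ are dense in $[0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
For games $\U$ on $\Z^d$ and $\U'$ on $\Z^{d'}$, let $\U\oplus\U'$ be the game on $\Z^{d+d'}$ with rules $X\times\{0\}$ and $\{0\}\times X'$, where $X\in\U$ and $X'\in\U'$. Suppose that $\U'$ has $L$-periodic blocking sets of density $O(L^{-\beta})$. We claim that
\begin{equation}\label{eq:product}
\alpha(\U)+\beta\le\alpha(\U\oplus\U')\le\alpha(\U)+\alpha(\U').
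\end{equation}
The upper bound holds because $\S\times\S'$ generates $[\S]\times[\S']'$. For the lower bound, let $\S$ generate the box of side $L$ in $\Z^{d+d'}$. By averaging, some translate $F$ of the blocking set contains the second components of only $O(L^{-\beta}|\S|)$ points of $\S$. Let $\S_1$ be the set of first components of these points. The set $(\Z^d\setminus[\S_1])\times F$ misses $\S$ and has a closed complement, so it misses the box. As $F$ meets every box of side $L$, it follows that $\S_1$ generates the box of side $L$ in $\Z^d$. This proves \eqref{eq:product}.

(i) Emptiness follows from Proposition~\ref{prop:gaps} and $0\le\alpha\le d$. By Theorem~\ref{thm:main}, $\mathcal E_3\cap(1,2)$ accumulates at $2$. On $\Z$, the game with the single rule $\{1\}$ has $\alpha=\beta=0$, and the game with the single rule $\{1,-1\}$ has $\alpha=\beta=1$. By \eqref{eq:product}, $\mathcal E_{d+1}$ therefore contains both $\mathcal E_d$ and $\mathcal E_d+1$.

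(ii) Take $a=1+1/n$ with $n$ large, and write $\alpha(\U_a^+)=2-\delta$, where $\delta>0$. Let $2k-\eta_k$ be the exponent of the product of $k$ copies of $\U_a^+$. By \eqref{eq:product} and Lemma~\ref{lem:sparse}, $\delta\le\eta_{k+1}-\eta_k\le\eps_n$. So $\eta_k$ tends to infinity in steps of at most $\eps_n$, and $\eps_n$ can be made arbitrarily small.
\end{proof}

By Theorem~\ref{thm:coordination}, undirected coordination games with one player per site have integer exponents. This is no longer so if we allow a \emph{periodic network}, that is, a translation-invariant finite-range network with a fixed finite number of players at each site. The following statement uses the usual simulation of monotone circuits by threshold gates.

\begin{proposition}\label{prop:network}
For every $\theta\in(0,1/2)$ and $\eps>0$, there are $\delta>0$ and an undirected weighted periodic network over $\Z^3$ with the following property. On all large tori of side $L$, the optimal sufficient control sets of its coordination game with common threshold $\theta$ have size between $L^{2-\eps}$ and $L^{2-\delta}$.
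\end{proposition}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to build, for any lattice game, a network whose optimal size is $m(L)$. At each site $x$, place a copy of a fixed formula of two-input AND and OR gates that tests whether some $x+X$ is active. Its inputs are the output gates of the sites $x+v$.

The gates are players. Each wire is a long path of players, whose link weights increase geometrically, with ratio $(1-\theta)/\theta>1$, up to the weight $1$ at the receiving gate. Thus each inner player of a wire is activated by her predecessor. Take the wires so long that the outgoing wires have total weight less than $\min\{2\theta,1/\theta-2\}$ at every gate. Attach to each AND gate a leaf, with a weight that brings the total weight of the gate to $2/\theta$. As long as its leaf, if any, is inactive, each gate responds to its incoming wires according to its Boolean function, whatever the state of its outgoing wires.

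The output gates of a sufficient control set of the lattice game therefore activate the whole network. Conversely, take a sufficient control set of the network. Assign each wire to the site of its receiving gate and each leaf to the site of its gate, and let $\S$ be the set of sites that own a controlled player. Declare active all gates of the sites in $[\S]$, all other gates that evaluate to true on the input $[\S]$, the leaves of the active gates, and the inner players of all wires with an active end. This set contains the controlled players, and no further player can switch. It omits the output gates of the sites outside $[\S]$. Hence $\S$ is sufficient for the lattice game.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the cost of converting a box in a binary, translation-invariant, finite-range super-modular game obeys a power law determined by the stable half-spaces. The exponent is an integer in dimensions one and two, and for coordination games with symmetric weights. From dimension three on it takes infinitely many non-integer values. The resilience of an equilibrium, in the sense of \cite{CDF}, therefore need not scale like a length, an area, or a volume.

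Several questions remain open. We do not know the exact exponent of any game $\U_a$, nor whether $\mathcal E_3$ is dense in $[1,2]$. The two-sided bounds of Theorems~\ref{thm:coordination} and~\ref{thm:main} hold for both costs, but we have not proved that $m(L)=L^{\alpha+o(1)}$ for every lattice game. Finally, it would be interesting to know whether $\alpha\ge d-1$ forces the stable cone to contain all the walls of the normal fan of some polytope other than a point.

\end{document}
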